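# Multi-agent Off-policy Actor-Critic Learning Can Forget Its Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhaikhan and Sayed analyze a multi-agent off-policy actor-critic algorithm under the assumption that the discount factor is smaller than the behavioral probability of every joint action. We construct an example that limits how far this assumption can be relaxed, and we determine what happens beyond the limit. The example has one state and $K\ge2$ Boltzmann learners, each with one strictly better action. Suppose the learning rates are of order $n^{-\alpha}$, with $1/2<\alpha<1$, and $\gamma>2^{-K(1-\alpha)}$. Then the learned policy converges in distribution to a uniformly random deterministic joint action, whatever the reward gaps and the initialization. Below this value of $\gamma$, it converges almost surely to the optimum. The result holds for the standard emphatic critic with any trace parameter $\lambda$. This critic agrees with their listing at $\lambda=0$.

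## I. Introduction

Off-policy learning lets a team of agents improve one policy while following another. In [1], Zhaikhan and Sayed combine the multi-agent off-policy actor-critic (MAOPAC) algorithm of [2] with social learning of a hidden state. Their Theorem 1 states that sufficiently accurate beliefs and importance ratios keep the actor close to its fully observed counterpart. They conclude that the learned policy is near-optimal, citing [2] for the convergence of that counterpart.

Their Assumption 4 requires $\gamma<b_\epsilon$, where $b_\epsilon$ is a lower bound on the joint behavioral policy. Since $b_\epsilon$ is at most the reciprocal of the number of joint actions, $\gamma$ must be exponentially small in the size of the team. The assumption serves to bound the emphatic weights. These weights have bounded mean for every $\gamma<1$, so one might expect that dropping it costs only rare excursions, with the policy still likely to be correct at any given late time.

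We show that this is false. In our example the actor's gradient estimate is unbiased up to a positive weight, and there is no suboptimal local optimum. Nevertheless, the agents' policies behave in the limit like independent fair coins, and the best and worst joint actions are equally likely. Beliefs and importance ratios are exact, so further rounds of social learning or consensus cannot help.

Section II reviews earlier work. Sections III and IV describe the example and the algorithm. Section V states the results, Section VI discusses their mechanism and scope, and Section VII concludes. The proofs are in the appendix.

## II. State of the art

### A. Multi-agent off-policy actor-critic

The analysis in [2] uses a slower actor that is projected onto a compact set. The algorithm in [1] has one learning rate and no projection, and we study that setting. The follow-up [3] removes the inner social learning loop for slowly changing states, but it also removes the emphatic weights.

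### B. Emphatic critics

Emphatic temporal-difference learning, ETD($\lambda$), was introduced in [4]. Its weights can have unbounded variance [4], [5], and the moment condition in our Lemma 1 is the classical one for random affine recursions [6].

For a fixed target policy, Yu proves almost sure convergence with learning rates $O(1/n)$ [7]. For slower decay she proves convergence in mean of a constrained version [8]. The general stability theorem in [9] covers slower decay under a fluctuation condition on the traces. Borkar et al. [10] show that rare overshooting steps can make the moments of a linear stochastic approximation diverge. Overshooting also drives our example. These works do not describe its effect on an actor.

### C. Boltzmann actors

The stochastic softmax gradient method with bounded rewards finds the best arm of a bandit for every constant learning rate [11]. Chung et al. [12] show that a baseline can make on-policy natural gradient updates commit to a wrong action, and they propose off-policy sampling as a remedy. Our example uses uniform off-policy sampling, and its failure comes from the learned baseline. We know of no earlier result in which the limit law of an actor-critic policy is independent of the rewards.

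## III. Model setting

There is one state, so every belief vector equals $1$.

**Assumption 1 (Agents and rewards).** Agents $k=1,\dots,K$, with $K\ge2$, choose $a_{k,n}\in\{-1,+1\}$ and receive $r_ka_{k,n}$, where $r_k>0$. An additional agent $0$ chooses a sign $u_n$ and receives $u_n$. All behavioral policies are uniform and independent.

**Assumption 2 (Target policies).** Agent $0$ has a fixed uniform target policy and only supplies reward noise. Each other agent has a Boltzmann policy with parameters $\theta_{k,n}^{\pm}$. Writing $x_{k,n}=\theta^+_{k,n}-\theta^-_{k,n}$,
$$p_{k,n}\triangleq\pi_{k,n}(+1)=(1+e^{-x_{k,n}})^{-1}.$$

**Assumption 3 (Network and initialization).** All combination weights equal $1/(K+1)$. The initial parameters are arbitrary and deterministic, and the critics start from a common value.

Let $\pi_n=\prod_{k=1}^K\pi_{k,n}$ and $b=2^{-K}$. In the notation of [1], $b_\epsilon=b/2$. The global reward is
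$$\bar r_n=\frac1{K+1}\Big(u_n+\sum_{k=1}^K r_ka_{k,n}\Big).$$
The optimal policy plays $(+1,\dots,+1)$ and has positive value. The behavioral policy has value $0$.

## IV. Multi-agent off-policy actor-critic on the example

### A. Importance sampling ratio and traces

One consensus round gives the exact ratio $\rho_n=\prod_{k=1}^K2\pi_{k,n}(a_{k,n})$. It is at most $1/b$ and has conditional mean $1$. Let $\rho_n^{-k}$ be the same product without agent $k$.

We use the ETD($\lambda$) traces as defined in [8] and [2, Sec. 3], with $F_0=e_0=1$:
$$F_n=1+\gamma\rho_{n-1}F_{n-1},\tag{1}$$
$$e_n=\gamma\lambda\rho_{n-1}e_{n-1}+\lambda+(1-\lambda)F_n.\tag{2}$$
By induction, $e_n=F_n$ for every $\lambda\in[0,1]$. The algorithm listings in [1] and [2] omit the factor $\rho_{n-1}$ from (2), and the two versions coincide at $\lambda=0$. The actor's weight is $M_n^\theta=1+\zeta(F_n-1)$, with $\zeta\in(0,1)$.

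### B. Critic and actor updates

After each combination step, all agents hold the same critic $\omega_n$. Put $w_n=(1-\gamma)\omega_n$. Agent $k$ has temporal-difference error $r_ka_{k,n}-w_n$, and the updates of [1] become
$$w_{n+1}=(1-h_n)w_n+h_n\bar r_n,\qquad h_n\triangleq(1-\gamma)\beta_n\rho_nF_n,\tag{3}$$
$$x_{k,n+1}=x_{k,n}+g_{k,n}(r_k-a_{k,n}w_n),\qquad g_{k,n}\triangleq4\beta_nM_n^\theta\rho_n^{-k}p_{k,n}(1-p_{k,n}).\tag{4}$$
The gain $g_{k,n}$ does not depend on $a_{k,n}$. Hence the expected actor update always favors the better action, whatever the critic's value.

## V. Theoretical results

**Theorem 1 (Uniform limit law).** *Under Assumptions 1–3, let $\beta_n=\beta_0(n+1)^{-\alpha}$ with $\beta_0>0$ and $\alpha\in(1/2,1)$. Suppose that $b^{1-\alpha}<\gamma<1$. Then, for every $a\in\{-1,+1\}^K$ and every $\varepsilon\in(0,1/2)$,*
$$\lim_{n\to\infty}\mathbb P\big(\pi_n(a)>1-\varepsilon\big)=2^{-K}.\tag{5}$$
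*Moreover, almost surely, each $x_{k,n}$ changes sign infinitely often and satisfies $\liminf_n|x_{k,n}|/\log^2n>0$.*

In particular, the expected value of the learned policy tends to that of the behavioral policy. For $\gamma=0.9$ and two learners, the theorem applies to every $\alpha\in(0.5,0.92]$.

A standard argument shows that the threshold cannot be lowered for this example.

**Proposition 1 (Convergence below the threshold).** *Under Assumptions 1–3, suppose that the learning rates are positive and that, for some $\vartheta\in(1,2]$,*
$$\sum_n\beta_n=\infty,\qquad \sum_n\beta_n^\vartheta<\infty,\qquad \gamma^\vartheta<b^{\vartheta-1}.$$
*Then $\pi_n$ converges almost surely to the optimal policy. For the learning rates of Theorem 1, this applies whenever $\gamma<b^{1-\alpha}$.*

Assumption 5 of [1] allows every learning rate with $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$. Taking $\vartheta=2$ in the proposition, and $\alpha$ near $1/2$ in the theorem, gives the following.

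**Corollary 1 (Limit on the discount factor).** *In the example, if $\gamma<\sqrt{2b_\epsilon}$, every such learning rate yields the optimal policy almost surely. If $\gamma>\sqrt{2b_\epsilon}$, some such learning rate yields (5).*

## VI. Discussion

### A. Mechanism

Suppose the policies are almost deterministic. While the team happens to play its preferred joint action repeatedly, $F_n$ grows geometrically. Once $h_n>2$, each further step multiplies the critic's error. A streak of logarithmic length can therefore raise it to $\exp(c\log^2n)$.

The critic soon recovers, but the actor does not. An actor with $|x_k|=H$ is almost frozen until the error reaches roughly $e^H$. It then jumps to a much larger magnitude, and by (4) the direction is a fair coin. The next jump arrives before the reward gradient can act.

The main difficulty is to exclude jumps of intermediate size, which could preserve information about the old sign. The slow decay of $\beta_n$ spreads out the jump sizes enough to do this.

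### B. A remedy in the example

Take all $r_k=1$ and project $w_n$ onto $[-1,1]$. Then (4) is nondecreasing. A finite limit is impossible, because each step would then add at least a constant multiple of $\beta_n$ with conditional probability at least $b$. The policy therefore converges to the optimum for every $\gamma<1$.

### C. Scope

Theorem 1 limits the near-optimality conclusion of [1]. It does not contradict the tracking statement there, since the two processes being compared coincide in our example. It is asymptotic and gives no rate. Proposition 1 concerns only the example. We have not proved (5) for the trace that omits $\rho_{n-1}$ when $\lambda>0$.

## VII. Conclusion

For unprojected emphatic actor-critic learning, a near-optimality guarantee under the learning rates of [1] cannot extend beyond discount factors of order $\sqrt{b_\epsilon}$. Past that point, the limit law of the policy can be independent of the rewards. Identifying such laws for problems with several states remains open.

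## Appendix

### A. Bounds on intermediate variables

Parts A–D use the hypotheses of Theorem 1. Define
$$q=\frac\gamma b,\quad \ell=\log q,\quad \kappa=\frac{\log(1/b)}{\ell},\quad \nu=\frac{1-\alpha\kappa}{\log(1/b)},\quad f(s)=\frac\ell2s(s+1).$$
Then $1<\kappa<1/\alpha$. Positive constants $c,C$ depend only on the fixed data and may change between lines. Let $\mathcal F_n$ be generated by the steps before $n$.

Agent $k\ge1$ *conforms* at step $n$ if $a_{k,n}=\operatorname{sgn}x_{k,n}$, where $\operatorname{sgn}0=1$. The conformity indicators and the signs $u_n$ are independent fair coins. A step is a *hit* if all $K$ learners conform, and a *miss* otherwise. A hit has probability $b$, and on a hit $\rho_n,\rho_n^{-k}\ge1$.

Let $R=\max(1,r_1,\dots,r_K)$ and $v_n=(|w_n|-R)_+$. Time $n$ is *calm* if $|w_n|\le2R$. It is *saturated* if $\min_k|x_{k,n}|\ge\log^{3/2}n$.

From (3),
$$v_{n+1}\le(1-h_n)v_n\ \text{ if }h_n\le1,\qquad v_{n+1}\le h_n(v_n+2R)\ \text{ if }h_n>1.\tag{6}$$
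If $h_n\ge4$ and $|w_n|\ge4R$, then
$$|w_{n+1}|\ge h_n|w_n|\big(1-1/h_n-R/|w_n|\big)\ge h_n|w_n|/2.\tag{7}$$
The two values of $u_n$ give values of $w_{n+1}$ that differ by $2h_n/(K+1)$. So if $h_n\ge h_*\triangleq4(K+1)R$, at least one of them gives $|w_{n+1}|\ge4R$.

From (4),
$$|x_{k,n+1}-x_{k,n}|\le C\rho_n^{-k}\beta_nF_n(1+v_n)e^{-|x_{k,n}|}.\tag{8}$$
Finally, (1) gives $\beta_jF_j\le\beta_j+Ch_{j-1}$. If $h_j\le1$ throughout $[j',j'']$, then $h_{j-1}v_j\le v_{j-1}-v_j$ for $j'<j\le j''$. Hence
$$\sum_{j'<j\le j''}\beta_jF_jv_j\le\Big(C+\sum_{j'<j\le j''}\beta_j\Big)v_{j'}.\tag{9}$$

**Lemma 1.** *For any learning rates, if $\vartheta\ge1$ and $\gamma^\vartheta<b^{\vartheta-1}$, then $\sup_n\mathbb EF_n^\vartheta<\infty$.*

*Proof.* We have $\mathbb E[(\gamma\rho_n)^\vartheta\mid\mathcal F_n]\le\gamma^\vartheta b^{1-\vartheta}<1$. Apply Minkowski's inequality to (1). ∎

**Lemma 2.** *There is $\epsilon>0$ such that the expected fraction of times $m\in[n,2n)$ that are calm and satisfy $\min_k|x_{k,m}|\ge\epsilon\log n$ tends to $1$.*

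*Proof.* Fix $\vartheta\in(1,\kappa)$. Lemma 1 gives $\mathbb Eh_j^\vartheta\le C\beta_j^\vartheta$. For $Z_j=\log(1+v_j/R)$, (6) gives
$$Z_{j+1}-Z_j\le Ch_j^\vartheta-c\beta_j\mathbf 1\{j\text{ is a hit and is not calm}\}.$$
Take expectations and sum over $j<2n$. The expected fraction of non-calm times in $[n,2n)$ is then $O(n^{-\alpha(\vartheta-1)})$.

Linearizing the logistic function over an increment $d$ incurs an error of at most $C\min(|d|,d^2)\le C|d|^\vartheta$. At calm times, (4) therefore gives
$$\mathbb E[p_{k,j+1}-p_{k,j}\mid\mathcal F_j]\ge c\beta_je^{-2|x_{k,j}|}-C(\beta_jF_j)^\vartheta.$$
The increments of $p_k$ sum to at most $1$ over each maximal stretch of calm times. Such a stretch can end only at a step with $h_j>1$. Consequently,
$$c\beta_{2n}\sum_{j=n}^{2n-1}\mathbb E\big[e^{-2|x_{k,j}|}\mathbf 1\{j\text{ calm}\}\big]\le1+Cn\beta_n^\vartheta.$$
Markov's inequality gives the claim for any $\epsilon<\alpha(\vartheta-1)/2$. ∎

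A *run* starts at $m$ if step $m-1$ is a miss. Its length is the number of consecutive hits from step $m$. Define $t_m$ by
$$q^{-t_m}=\frac{(1-\gamma)q}{b(q-1)}\beta_m.$$
Thus $t_m=\alpha\log_q(m+1)+\text{const}$ and $b^{t_m}\asymp m^{-\alpha\kappa}$. The *excess* of a run is its length minus $t_m$. A run is *long* if its excess is positive. Put $W_j=\lceil j^\alpha\log^3j\rceil$.

**Lemma 3.** *There are constants $J$ and $\eta>0$ such that, almost surely, for all large $j$:*

- **(R1)** *A run starting at $j$ has length at most $2\log_{1/b}j$.*
- **(R2)** *The interval $[j-W_j,j)$ contains at least $bW_j/2$ hits.*
- **(R3)** *At most $J$ long runs start in $[j-2W_j,j+2W_j]$. If at least two do, their total excess is at most $(1-\eta)\nu\log j$.*

*Proof.* The first two claims follow from Borel–Cantelli, using Chernoff's bound for the second.

Distinct runs occupy disjoint steps. Hence the probability that, for some $j\in[n,2n)$, the window contains the starts of $d$ long runs with total excess at least $S$ is at most
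$$C_d\,n^{1-\alpha\kappa}\,(W_nn^{-\alpha\kappa})^{d-1}(1+S)^db^S.$$
Since $\kappa>1$, we have $W_nn^{-\alpha\kappa}=O(n^{-c})$. The bound is polynomially small for $d=J+1$ and $S=0$, if $J$ is large. It is also polynomially small for $2\le d\le J$ and $S=(1-\eta)\nu\log n$, if $\eta$ is small. Sum over dyadic $n$. ∎

Consider a run starting at a large time $m$, with $F_{m-1}\le m^3$. Suppose it has length at least $i$, where $i\le2\log_{1/b}m$, and that times $m-1,\dots,m+i$ are saturated. At these times $\rho$ equals $1/b$ on hits and $0$ on misses, up to errors smaller than every power of $1/m$. Up to such errors, $F_{m+i}=(q^{i+1}-1)/(q-1)\le Cm^2$. If step $m+i$ is a miss, then $h_{m+i}=o(1)$. If it is a hit, then
$$q^{i-t_m}\big(1-O(q^{-i}+i/m)\big)\le h_{m+i}\le q^{i-t_m}.\tag{10}$$

Fix an integer $A_0$ with $q^{A_0}\ge2h_*$, and put $D_m=\lceil\log^{1/4}m\rceil$. Call the run *slow* if $h_j\ge h_*$ and $|w_{j+1}|<4R$ at each of the $D_m$ steps beginning with $m+\lceil t_m\rceil+A_0$. Given $\mathcal F_m$ and all conformity indicators, this has probability at most $2^{-D_m}$, by the remark after (7).

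A *reset time* is a calm time $m$ such that $m-1$ is saturated, step $m-1$ is a miss, and $F_{m-1}\le m$.

**Lemma 4.** *Let $m_0$ be a large reset time. Suppose that (R1)–(R3) hold from $m_0/2$ onward and that all times in $[m_0,j]$ are saturated. Let $S_j$ be the total excess of the long runs starting in $[\max(m_0,j-2W_j),j)$.*

*(a) We have $F_j\le Cj^2$ and $|w_j|\le Ce^{f(S_j)}$. If $S_j=0$, then $j$ is calm.*

*(b) Suppose $j=m+i$, where a run of length at least $i$ starts at the calm time $m\ge m_0$, and $s=i-t_m\ge0$. Then $\log|w_j|\le f(s-1)+C$. If the run is not slow and $s\ge A_0+D_m+1$, then $\log|w_j|\ge f(s-1)-C\sqrt{\log m}$.*

*Proof.* By induction over runs, (10) and the bound on $F_j$ apply throughout. In particular, $h>1$ occurs only in long runs. We use
$$\sum_{t_m<i'<i}\ell(i'-t_m)=f(i-t_m-1)+O(1),\qquad i\ge t_m.\tag{11}$$

For (a), use induction on $j$, and put $j'=\max(m_0,j-W_j)$. Over $[j',j)$, let $\Pi$ be the product of the values $h>1$, and let $\Sigma$ be the sum of the remaining values of $h$. There are at most $S_j+J$ steps of the first kind, and (11) gives $\Pi\le Ce^{\ell S_j^2/2}$. Iterating (6),
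$$v_j\le\Pi\big(v_{j'}e^{-\Sigma}+2R\cdot\#\{\text{steps with }h>1\}\big).$$
If $j'=m_0$, then $v_{j'}\le R$. Otherwise, (R1), (R3) and the induction hypothesis give $v_{j'}\le e^{C\log^2j}$, while (R2) gives $\Sigma\ge c\log^3j$. In both cases $v_{j'}e^{-\Sigma}\le R$, which proves (a).

For (b), the critic stays calm until the index in the run exceeds $t_m$. Thereafter $v_{m+i'+1}\le q^{i'-t_m}(v_{m+i'}+2R)$. The reciprocals of the partial products of these multipliers are summable, so (11) gives the upper bound.

If the run is not slow, $|w|$ reaches $4R$ by index $t_m+A_0+D_m+1$. From then on apply (7), whose correction factors have a product bounded below. The terms omitted from (11) total $O(D_m^2)$, which gives the lower bound. ∎

### B. Reaching large actor values

For $H\ge0$, define $s_H\ge0$ by $f(s_H)=H$, and put
$$L=s_H/\nu,\qquad N(H)=e^L,\qquad N^+(H)=N(H)L^{1/10}.$$
Then $b^{s_H}=N^{\alpha\kappa-1}$, and $L\asymp\sqrt H$ for large $H$. An *entry time* is a reset time $m$ with $m\le N^+(|x_{k,m}|)/4$ for every $k$.

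**Lemma 5.** *Almost surely, there are infinitely many entry times.*

*Proof.* We show that, conditionally on any finite history, $[n,3n]$ contains an entry time with probability at least $c$ for all large $n$, where $c$ does not depend on the history. Lévy's zero-one law then gives the lemma. Lemma 2 remains valid under such conditioning, because each finite history has positive probability.

*Step 1: a long run occurs.* Call $m\in[n,2n)$ typical if it has the properties in Lemma 2 and $F_m\le2/(1-\gamma)$. The mean of $F_m$ tends to $1/(1-\gamma)$, so the expected number of typical times is at least $n/3$.

Put $I=\lceil\log_{1/b}n\rceil$. Let $E_m$ be the event that:

- $m$ is typical and step $m$ is a miss;
- the next $I$ steps are hits;
- the first of these hits with $h\ge h_*$, if there is one, produces $|w|\ge4R$.

Then $c\le\sum_m\mathbb P(E_m)\le1$. Two distinct patterns of a miss followed by $I$ hits are either incompatible or independent, so $\mathbb P(E_m\cap E_{m'})\le n^{-2}$ for $m\ne m'$. By the second moment method, some $E_m$ occurs with probability at least $c$. Consider the first one. During its run and any $K$ further hits, $F\le Cn$ and $|w|\le e^{C\log^2n}$.

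*Step 2: the critic grows.* While $\beta F$ and $|w|$ are at most $n^{\epsilon/4}$, (8) shows that each actor moves by $O(n^{-\epsilon/2})$ per step. Hence $F_{m+1+i}\asymp q^i$ during this stage. By (6) and (7), $|w|$ first exceeds $n^{\epsilon/4}$ when $\beta F=e^{\Theta(\sqrt{\log n})}$. This happens within the $I$ hits, since $I-t_m=\nu\log n+O(1)$.

From then on, call a time *rough* if a hit would give $g_k|w|\ge4\log^3n$ for some agent with $|x_k|<\log^3n$. Such a hit moves $|x_k|$ above $2\log^3n$, and by (8) it then stays above $\log^3n$. So there are at most $K$ rough hits.

On a hit, $g_k\ge\zeta\beta Fe^{-|x_k|}$. Thus at a time that is not rough,
$$\beta F|w|e^{-|x_k|}\le C\log^3n\quad\text{for every }k.\tag{12}$$
As long as $\beta F\ge1$ and $|w|\ge n^{\epsilon/4}$, this gives $\rho\ge(1-n^{-\epsilon/5})/b$ on hits that are not rough. Rough hits have $\rho\ge1$. By induction, $F_{m+1+i}\asymp q^i$ throughout, and (7) continues to apply. After the $I$ hits, therefore,
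$$\beta F\ge n^c,\qquad \log|w|\ge f(\nu\log n)-C\log n.\tag{13}$$

*Step 3: the critic recovers.* With probability at least $b^{K+1}$, the hits continue as long as the time is rough, and at the first time that is not rough no learner conforms. At that step, (12) and (13) hold. Since $K\ge2$, every $\rho^{-k}$ is at most $e^{-c\log^2n}$, so the actors move by $o(1)$.

With probability at least $1/2$, the next $W_n$ steps contain no long run, contain at least $bW_n/2$ hits, and end with a miss. By (12) and (13), $|w|e^{-|x_k|}\le n^{-c}$ at their start. Using (8)–(10) inductively, these times remain saturated, $h\le1$, and each actor moves by $o(1)$ in total. The values of $h$ sum to at least $c\log^3n$, so the final time is a reset time.

At that time $|x_k|\ge f(\nu\log n)-C\log n$, and hence $N(|x_k|)\ge cn$. For large $n$ it is an entry time. ∎

### C. Phases of the actors

Fix a large $n_0$, and let $m_0$ be the first entry time after $n_0$. We divide the later history of each agent $k$ into *phases*, the first of which starts at $m_0$.

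A phase starting at $m_1$ has *level* $H=|x_{k,m_1}|$. For $m\ge m_1$, put
$$i_m=\lceil t_m+s_H\rceil,\qquad \phi_m=i_m-t_m-s_H\in[0,1).$$
A run starting at $m$ *fires* agent $k$ at time $m+i_m$ if it has length at least $i_m$ and all other learners conform at step $m+i_m$. Let $\tau$ be the first firing time. The next phase starts at $\tau+1$. The event $\{\tau=j\}$ does not depend on $a_{k,j}$.

Put $A=5/(\ell\nu)$. A run is *relevant* to the phase if its excess is at least $s_H-A$.

Fix a number $\Lambda\ge1$. The *targets* at time $m$ are $\Lambda$ and the levels of those of the first $\lceil\log L\rceil$ phases of each other agent that have started by time $m$.

The phase is *good* if $\tau\le N^+$, at most $L$ relevant runs start in $[m_1,N^+]$, and each of these runs satisfies the following:

- its start $m$ exceeds $\sqrt N$;
- it is not slow;
- $\phi_m$ is at distance at least $L^{-1/4}$ from $0$, from $1$, and from $(\log Y)/(\ell s_H)$ for every target $Y$.

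**Lemma 6.** *If $H$ is large and $m_1\le N^+/4$, then the phase is good with conditional probability at least $1-H^{-c}$ given $\mathcal F_{m_1}$, uniformly in $\Lambda$.*

*Proof.* Count the times $m\in[N^+/2,3N^+/4]$ at which a run longer than $i_m$ starts. The mean count is at least $cL^{(1-\alpha\kappa)/10}$. These events are pairwise independent or incompatible, so the variance is at most the mean. Any one of them implies $\tau\le N^+$, so Chebyshev's inequality bounds the probability that $\tau>N^+$.

A relevant run starts at $m$ with probability at most $Cm^{-\alpha\kappa}N^{\alpha\kappa-1}$. The expected number of relevant runs is thus $O(N^{-c})$ up to $\sqrt N$, and $O(L^{1/10})$ up to $N^+$. The expected number of slow ones after $\sqrt N$ is $O(L^{1/10}e^{-cL^{1/4}})$.

Recall that $t_m=\alpha\log_q(m+1)+\text{const}$. In each dyadic block beyond $\sqrt N$, a fraction $O(L^{-1/4})$ of the times therefore have $\phi_m$ within $L^{-1/4}$ of a given number. For each target, condition at the later of $m_1$ and the time when the target becomes known. Summing over the targets, the expected number of violations of the last requirement is $O(L^{1/10-1/4}\log L)$. Markov's inequality completes the proof. ∎

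**Lemma 7.** *Suppose (R1)–(R3) hold from $n_0/2$ onward. Consider a good phase of large level $H$, with no relevant run starting in $[m_0,m_1)$. Let $m_1\le j\le\tau$, and suppose all times in $[m_0,j]$ are saturated.*

*If $j<\tau$, then $|x_{k,j+1}-x_{k,m_1}|\le1$. If $j=\tau$ and the firing run starts at $m$, then $y=g_{k,\tau}|w_\tau|$ satisfies*
$$\log y=\ell s_H\phi_m+O(\sqrt L),\qquad x_{k,\tau+1}=-a_{k,\tau}\operatorname{sgn}(w_\tau)\,y\,(1+o(1)).\tag{14}$$

*Proof.* By induction, assume that $|x_k|$ has stayed within $1$ of $H$. We sum (8) over the steps $j'\le j$ of the phase that precede $\tau$.

The terms that do not involve $v_{j'}$ total at most $C(N^+)^3e^{-H}=o(1)$. If $S_{j'}<s_H-A$, Lemma 4(a) gives $v_{j'}e^{-H}\le CN^{-5}$. These steps also contribute $o(1)$.

Otherwise $S_{j'}\ge s_H-A>(1-\eta)\nu\log N^+$. By (R3), only one long run starts in the window of $j'$, and it is relevant. Let $m$ be its start. Applying (R3) at $m$ gives $S_m=0$, so $m$ is calm. We use Lemma 4(b) and the identities
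$$f(s)-f(s-1)=\ell s,\qquad f(s_H+d)=H+\ell s_Hd+O(1)\quad(|d|\le1).$$
The steps associated with this run are of three kinds.

1. *Steps $m+i$ with $i<i_m$, up to and including the terminating miss.* Here $s=i-t_m\le s_H-L^{-1/4}$. Each of these $O(L)$ steps contributes at most $Ce^{f(s_+)-H}\le e^{-cL^{3/4}}$.

2. *Step $m+i_m$, if it is reached without firing.* Another learner then fails to conform, so $\rho^{-k}\le Ce^{-\log^{3/2}m}$. The remaining factors in (8) are $e^{O(L)}$. Since $m>\sqrt N$, the contribution is at most $e^{-cL^{3/2}}$.

3. *Steps after the terminating miss.* These lie before $m+3W_m$, and no other long run intervenes. The run had length at most $i_m$, so $ve^{-H}\le Ce^{f(s_H+\phi_m-1)-H}$ at its end. By (9), they contribute at most $CL^3e^{-cL^{3/4}}$.

There are at most $L$ relevant runs, so the total movement is $o(1)$.

At time $\tau$, put $s=s_H+\phi_m$. Then $g_{k,\tau}\asymp q^se^{-H}$, and Lemma 4(b) gives the first part of (14). In particular, $y\ge e^{cL^{3/4}}$. This dominates both $H$ and $g_{k,\tau}r_k$, which gives the second part. ∎

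### D. Proof of Theorem 1

*Step 1: all phases are good with high probability.* The initial levels are at least $H_0=c\log^2n_0$. Define $H_{i+1}=\exp(H_i^{1/3})$, and number each agent's phases from $0$.

Let $\mathcal G$ be the event that (R1)–(R3) hold from $n_0/2$ onward and that, for every agent and every $i$, phase $i$ is good whenever its level is at least $H_i$ and it starts by its time $N^+/4$. By Lemmas 3 and 6, $\mathbb P(\mathcal G)\to1$ as $n_0\to\infty$, uniformly in $\Lambda$.

On $\mathcal G$, apply Lemma 7 to all agents by induction on time. Within a phase, $|x_{k,j}|\ge H-1\ge c\log^2j$, so saturation persists. At a firing, (14) gives a new level $H'\ge e^{cH^{3/8}}\ge\exp(H^{1/3})$. The new phase starts by time $N^+(H)+1\le N^+(H')/4$. By (R1), no earlier run is relevant to it, so the induction continues.

Thus, on $\mathcal G$, every phase satisfies
$$c\sqrt H\le\log\tau\le C\sqrt H,\qquad |\log H'-\log Y|\ge cH^{3/8}\tag{15}$$
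for every target $Y$ of its firing run. Because the $H_i$ grow like a tower, no agent starts more than $\lceil\log L\rceil$ phases by time $N^+$. The targets therefore include all levels of other agents set before that run.

The signs $-a_{k,\tau}\operatorname{sgn}w_\tau$ at the successive firings of agent $k$ are conditionally fair, so both values occur infinitely often. Letting $n_0\to\infty$ proves the almost sure assertions.

*Step 2: the sign at time $n$.* Take $\Lambda=\log^2n$. Let $\sigma_k$ be the first firing time of agent $k$ at which $y\ge\Lambda$, and put
$$\chi_k=-a_{k,\sigma_k}\operatorname{sgn}w_{\sigma_k}.$$
For fixed $n_0$, the initial levels are at most $\sqrt\Lambda$ with probability tending to $1$ as $n\to\infty$.

On this event and $\mathcal G$, the second part of (15) shows that the level before $\sigma_k$ is at most $\delta\Lambda$ and the level after it is at least $\Lambda/\delta$. Here $\delta$ is arbitrarily small when $n_0$ and $n$ are large. By the first part of (15), $\sigma_k<n$, and the next firing comes after $n$. Hence $\operatorname{sgn}x_{k,n}=\chi_k$.

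*Step 3: the times $\sigma_k$ are distinct.* Suppose that, on $\mathcal G$, two agents are fired by the same run. By (15), their current levels are within a constant factor of each other. The target condition then forces these levels to be both initial or to have been set by a common run. By backward induction, the two agents have shared every earlier firing run.

Whenever a step could fire one of the two, a hit is exactly as likely as a step at which that agent alone fails to conform. The latter step fires only that agent and ends the run. So the probability of sharing the first $i$ firing runs is at most $2^{-i}$.

For fixed $n_0$ and $i$, the probability that $\sigma_k$ is among the first $i$ firings tends to $0$ as $n\to\infty$. Hence the probability that $\mathcal G$ holds and two of the $\sigma_k$ coincide tends to $0$.

*Step 4: uniformity.* Fix a nonempty set $\mathcal I$ of learners. For $k\in\mathcal I$, consider the event
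$$\{\sigma_k=j\text{ and }\sigma_{k'}<j\text{ for all }k'\in\mathcal I\setminus\{k\}\}.$$
It is determined by $\mathcal F_j$ and the other agents' actions at step $j$. On it, $\prod_{k'\in\mathcal I}\chi_{k'}$ equals $a_{k,j}$ times an $\mathcal F_j$-measurable sign. The product therefore integrates to zero over this event.

These events are disjoint as $k$ and $j$ vary. By Step 3, they cover $\mathcal G$ up to a set of vanishing probability. Let $n\to\infty$ and then $n_0\to\infty$. Step 2 gives
$$\mathbb E\prod_{k\in\mathcal I}\operatorname{sgn}x_{k,n}\to0.$$
This holds for every nonempty $\mathcal I$, so the sign vector converges in law to the uniform distribution. Since $|x_{k,n}|\to\infty$ almost surely, (5) follows. ∎

### E. Proof of Proposition 1

By Lemma 1, $\sum_n(\beta_nF_n)^\vartheta<\infty$ almost surely. Thus $\sum_n(\beta_nF_n)^2<\infty$ and $h_n\to0$, so $w_n$ is bounded by (6).

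Let $G(x)=2x+2\sinh x$. Then $G'(x_{k,n})=1/(p_{k,n}(1-p_{k,n}))$ and $|G''|\le G'$. For large $n$, Taylor's formula gives
$$G(x_{k,n+1})-G(x_{k,n})=U_n+O(U_n^2),\qquad U_n=4\beta_nM_n^\theta\rho_n^{-k}(r_k-a_{k,n}w_n).$$
The errors are summable. The terms containing $a_{k,n}$ form a martingale transform of fair signs with square-summable coefficients, so their sum converges. The terms containing $r_k$ are positive and at least $4r_k\beta_n$ on hits, so their sum diverges. Hence $x_{k,n}\to+\infty$.

If $\beta_n=\beta_0(n+1)^{-\alpha}$ and $\gamma<b^{1-\alpha}$, take $\vartheta$ slightly above $1/\alpha$. ∎
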